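\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{The price of spectral clustering in inference for Gaussian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In a network with $N$ agents, intervals for the density between large groups that protect against every selection rule are about $\sqrt N$ times wider than fixed-group intervals. For independent Gaussian edge weights with a known common variance, we show that the worst-case factor for spectral selection is $N^{1/6}$, in the following sense. We construct two bias-corrected intervals that hold out no data and are valid for every mean matrix. The first applies to soft memberships that are Lipschitz in a fixed number of leading eigenvectors. It has finite-sample coverage and attains the factor $N^{1/6}$ for every mean matrix. The second applies, for large $N$, to the partition by the signs of the leading eigenvector. Its factor is $N^{1/6}$ times an observable condition number, which is bounded when the signal is of the order of the noise in operator norm or has a leading eigengap proportional to its norm. For soft and hard bisection no procedure improves on $N^{1/6}$, even among rank-one models. If the variance is unknown, the factor $\sqrt N$ is again necessary for hard bisection.
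\end{abstract}

\section{Introduction}
A standard way to describe a network is to divide its agents using an eigenvector and then report the density of connections within and between the resulting groups. Because the eigenvector is fitted to the noise as well as the signal, these densities are biased.

The bias is large. Take a network whose weights are pure Gaussian noise, and split the agents by the signs of the leading eigenvector of its centered and symmetrized adjacency matrix. The conventional $t$-statistic for the density within one group is then asymptotic to $\sqrt{2N}/\pi$ (see the proof of Proposition~\ref{p4}). At $N=2000$ this expression is about $20$, although there is no structure to find.

Auerbach, Auerbach and McKenzie (2026) motivate their work with a related example. They respond with intervals that cover all large pairs of groups at once. With constant noise variance, their intervals have width of order $N^{-1/2}$, compared with $N^{-1}$ for a fixed group. They prove that this is optimal among simultaneous intervals that contain the empirical density. That leaves a question for the researcher who is willing to say that the groups came from spectral clustering: how much of the factor $\sqrt N$ does this algorithm actually cost?

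We answer it for Gaussian weights with a known common variance. Under the conditions listed next, the optimal width is $N^{-5/6}$, so the cost is $N^{1/6}$. The exponent comes from the spacing of the largest eigenvalues of a random matrix. The error of a Stein-type bias correction is governed by inverse eigenvalue gaps, and no mean matrix makes these gaps stochastically smaller than they are for pure noise. A structure at the threshold of spectral detectability shows that the resulting rate cannot be improved.

\subsection{Organization of the paper}
Sections~\ref{s2} and~\ref{s3} describe the model and the selection rules. Section~\ref{s4} gives two intervals and four results. Widths here refer to groups of nonvanishing relative size.

Proposition~\ref{p1} concerns soft memberships that are Lipschitz in a fixed number of eigenvectors. It gives finite-sample coverage and width $O_p(N^{-5/6})$ for every mean matrix. Proposition~\ref{p2}, the main technical result, concerns the discontinuous sign rule. It gives coverage for every mean matrix when $N$ is large, with width of order $\hat\kappa N^{-5/6}$ for an observable condition number $\hat\kappa$. Proposition~\ref{p3} is a lower bound of order $N^{-5/6}$ for soft and hard bisection. It applies to all procedures and uses models in which $\hat\kappa$ is bounded. Proposition~\ref{p4} shows that knowledge of the variance is essential. Section~\ref{s5} concludes, and the proofs are in the appendix.

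\subsection{Related work}
Simultaneous post-selection inference is developed by Berk et al.\ (2013), and for networks by Airoldi, Choi and Wolfe (2011) and Auerbach, Auerbach and McKenzie (2026). The last paper allows bounded weights with unknown variances and does not restrict the selection rule. We assume more about both the noise and the rule, and obtain a faster rate.

Ancell, Witten and Kessler (2025) split one network into two, select groups on the first and conduct inference on the second. Their target is defined by the groups found in the noisier network. These can be very different from the groups found in the original one, as the noise sensitivity of the leading eigenvector indicates (Bordenave, Lugosi and Zhivotovskiy 2020). Conditional methods are available for hierarchical clustering (Gao, Bien and Witten 2024), for the signal along an estimated principal component (Choi, Taylor and Tibshirani 2017), and for rules that can be rerun (Liu, Markovic-Voronov and Taylor 2022). Entrywise eigenvector theory (Abbe et al.\ 2020) requires a strong eigengap. We know of no earlier result that determines the optimal width after spectral clustering.

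Our correction uses the identity of Stein (1981) in the second-order form studied by Bellec and Zhang (2021). For the quadratic form in an unrounded eigenvector, the corresponding correction is familiar from rotationally invariant estimation (Bun et al.\ 2016). The gap comparison uses a known coupling of Dyson Brownian motions (see Anderson, Guionnet and Zeitouni 2010, Section 4.3). The lower bound is located at the transition discovered by Baik, Ben Arous and P\'ech\'e (2005), and uses its description by Bloemendal and Vir\'ag (2013).

\subsection{Motivating examples}\label{ex}
Two examples are useful to keep in mind. In each, arbitrary additive sender and receiver effects may be added to the mean matrix.

\emph{Weak structure.} The mean matrix has any rank, and its operator norm is at most a constant times that of the noise. Its contribution to the density of a large group is then $O(N^{-1/2})$. An interval of width $N^{-1/2}$ is of the same order as the whole range of possible contributions.

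\emph{Two communities.} The mean matrix has two blocks of any sizes. Expected weights are higher within blocks than between them, by any amount.

\section{Model and inference problem}\label{s2}
\subsection{Model}
The data are an $N\times N$ matrix $Y$ of directed weights, including the diagonal.

\begin{assumption}\label{a1}
$Y=\mu+\epsilon$, where $\mu$ is an arbitrary real matrix and the $\epsilon_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables. The value $\sigma>0$ is known.
\end{assumption}

Let $\iota$ be the vector of ones, $P=I-\iota\iota^T/N$, $\mathcal V=\iota^\perp$ and $n=N-1$. Groups are selected from the centered and symmetrized matrix
\[
A=\frac{P(Y+Y^T)P}{\sqrt2\,\sigma}=M+W,
\]
where $M$ and $W$ are formed in the same way from $\mu$ and $\epsilon$. We regard these matrices as operators on $\mathcal V$. Then $W$ follows the Gaussian orthogonal ensemble (GOE), with density proportional to $\exp(-\Tr W^2/4)$.

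Write $\lambda_1>\dots>\lambda_n$ for the eigenvalues of $A$ and $v_1,\dots,v_n$ for its unit eigenvectors, with signs fixed by any function of $A$. Define
\[
R^{(j)}=\sum_{l\ne j}\frac{v_lv_l^T}{\lambda_j-\lambda_l},
\qquad
S_k=\sum_{j\le k}\sum_{l\ne j}\frac1{(\lambda_j-\lambda_l)^2}.
\]
We abbreviate $v=v_1$, $R=R^{(1)}$ and $S=S_1=\Tr R^2$. The $i$th entry of $v$ is $v(i)$, and $\|\cdot\|$ is the operator norm.

\subsection{Inference problem}
For membership vectors $g_1,g_2\in[0,1]^N$ with sizes $m_t=\iota^Tg_t>0$, the density and its empirical version are
\[
\theta(g_1,g_2)=\frac{g_1^T\mu g_2}{m_1m_2},\qquad
\hat\theta(g_1,g_2)=\frac{g_1^TYg_2}{m_1m_2}.
\]
The target is $\theta$ at the groups that were selected from $A$. It is random, and the groups need not approximate any latent communities.

The matrix $\sigma W/\sqrt2$ is an orthogonal projection of $\epsilon$, so $\epsilon-\sigma W/\sqrt2$ is independent of $A$. For groups determined by $A$ it follows that
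\begin{equation}\label{dec}
m_1m_2(\hat\theta-\theta)=\frac{\sigma}{\sqrt2}\,g_1^TWg_2+Z,
\end{equation}
where, given $A$, $Z$ is centered normal with variance at most $\sigma^2N^2$. The task is to estimate $g_1^TWg_2$.

\section{Selection rules}\label{s3}
A \emph{smooth spectral rule} sets $g_t=\gamma_t(\sqrt Nv_1,\dots,\sqrt Nv_k)$ for $t=1,2$ and some $k<n$. Each $\gamma_t:\mathbb R^{N\times k}\to[0,1]^N$ is continuously differentiable and $L$-Lipschitz for the Euclidean norms. We also require that
\[
\Phi(A)=\tfrac12P(g_1g_2^T+g_2g_1^T)P
\]
be unchanged when an eigenvector changes sign.

A \emph{bisection} uses the groups $g_\pm=(\iota\pm x)/2$. \emph{Soft bisection} takes $x_i=\tanh(\sqrt Nv(i))$ and is a smooth rule with $L=1/2$. \emph{Hard bisection} takes $x_i=\operatorname{sign}v(i)$. It is the leading-eigenvector method of Newman (2006) with an additive null model. For $g_1,g_2\in\{g_+,g_-\}$, put $\eta=1$ if $g_1=g_2$ and $\eta=-1$ otherwise. Then $g_1^TWg_2=\eta\,x^TWx/4$.

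\section{Main results}\label{s4}
\subsection{Two confidence intervals}
\subsubsection{First interval}
For a smooth rule, let $\dv\Phi$ be the trace of the derivative $H\mapsto\partial_H\Phi(A)$, viewed as a linear map on symmetric operators on $\mathcal V$. It can be computed from $\partial_Hv_j=R^{(j)}Hv_j$. Define
\[
CI_1=\hat\theta-\frac{\sqrt2\,\sigma\dv\Phi}{m_1m_2}
\ \pm\ \frac{8+2L}{\sqrt\alpha}\cdot\frac{\sigma N\sqrt{1+S_k}}{m_1m_2}.
\]

\subsubsection{Second interval}
Hard bisection has derivative zero almost everywhere, so its bias must be recovered from the agents near the dividing line. Let $\hat\Lambda$ be the smallest power of two that is at least $\sqrt N+\|A\|$. Set
\[
\hat\tau=\frac{N^{-1/3}}{\hat\Lambda},\qquad
\hat b=\frac{2\|v\|_1}{\hat\tau}\sum_{i:\,|v(i)|<\hat\tau}R_{ii},\qquad
\hat\kappa=\frac{\sqrt N+\|A\|}{\sqrt N+\lambda_1-\lambda_2}.
\]
For $g_1,g_2\in\{g_+,g_-\}$, define
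\[
CI_2=\hat\theta-\frac{\eta\,\sigma\hat b}{4\sqrt2\,m_1m_2}
\ \pm\ K(\alpha)\,\frac{\sigma\hat\kappa N^{7/6}}{m_1m_2}.
\]
One eigendecomposition is enough to compute it.

\subsection{Results}
\subsubsection{Coverage results}

\begin{proposition}\label{p1}
Suppose Assumption~\ref{a1} holds and the groups come from a smooth spectral rule.
\begin{enumerate}
\item[(i)] For every $\mu$ and $\alpha\in(0,1)$, $\Pp(\theta\in CI_1)\ge1-\alpha$.
\item[(ii)] For each fixed $k$ and $\varepsilon>0$ there is a $C$ such that $\sup_\mu\Pp(S_k\ge CN^{1/3})\le\varepsilon$ for all large $N$.
\end{enumerate}
\end{proposition}

For fixed $k$ and $L$ and groups of nonvanishing relative size, $CI_1$ therefore has width $O_p(\sigma N^{-5/6})$ uniformly over all mean matrices. It also adapts. If the first $k$ gaps of $A$ are at least $\sqrt N$, then $S_k\le k$ and the width has the fixed-group order $\sigma/N$.

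For the next result, define
\[
\Lambda=3\sqrt N+\|M\|,\qquad
\Delta=\sqrt N+\lambda_1(M)-\lambda_2(M),\qquad
\kappa=\Lambda/\Delta\ge\tfrac12 .
\]

\begin{proposition}\label{p2}
Suppose Assumption~\ref{a1} holds and the groups come from hard bisection. For each $\alpha\in(0,1)$ there are $K(\alpha)$ and $N_0(\alpha)$ such that, for all $N\ge N_0(\alpha)$ and every $\mu$,
\[
\Pp\big(\theta(g_1,g_2)\in CI_2\text{ for all }g_1,g_2\in\{g_+,g_-\}\big)\ge1-\alpha.
\]
Moreover, $\hat\kappa\le10\kappa$ with probability at least $1-2e^{-N/4}$.
\end{proposition}

The condition number is bounded in both examples of Section~\ref{ex}. If $\|M\|\le B\sqrt N$, then $\kappa\le3+B$. With two communities, $M$ is positive semidefinite of rank one, and $\kappa\le3$. In these cases $CI_2$ has width $O_p(\sigma N^{-5/6})$ for groups of nonvanishing relative size. This holds whether the structure is absent, marginally detectable or strong.

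\begin{remark}
We do not evaluate $K(\alpha)$ numerically. Replacing it with any sequence that diverges, however slowly, gives coverage tending to one uniformly in $\mu$. When $\hat\kappa$ is large, $CI_2$ remains valid but can be wider than a simultaneous interval. We do not know whether the factor $\hat\kappa$ can be removed.
\end{remark}

\subsubsection{Optimality results}

\begin{proposition}\label{p3}
Suppose Assumption~\ref{a1} holds. Let $\theta$ be any one of the four densities selected by soft or hard bisection. For each $\varepsilon\in(0,1)$ there is a $c>0$ such that the following holds for all large $N$. For every estimator $\check\theta$ there is a positive semidefinite $\mu$ of rank one, with $\|\mu\|\le\sigma\sqrt N$, under which
\[
\Pp\big(|\check\theta-\theta|\le c\,\sigma N^{-5/6}\big)\le\varepsilon.
\]
\end{proposition}

Apply this to the midpoint of any interval with coverage $1-\alpha$ over these rank-one models. Under one of them, its length exceeds $2c\sigma N^{-5/6}$ with probability at least $1-\alpha-\varepsilon$. The rate of $CI_1$ is thus optimal for soft bisection over all mean matrices. The rate of $CI_2$ is optimal for hard bisection over $\{\mu:\kappa\le\bar\kappa\}$, for every fixed $\bar\kappa\ge3$.

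\begin{proposition}\label{p4}
Suppose Assumption~\ref{a1} holds, except that we know only that $\sigma^2\in\{1-\delta,1\}$, where $\delta\le1/2$ and $\delta\sqrt N\to\infty$. Let $\theta=\theta(g_+,g_+)$ under hard bisection. For every estimator $\check\theta$ there are such a $\sigma$ and a $\mu$ with $\|\mu\|\le3\sqrt N$ under which
\[
\Pp\big(|\check\theta-\theta|\ge0.1\,\delta N^{-1/2}\big)\ge\tfrac12-o(1).
\]
\end{proposition}

Over weak structures, the rate $N^{-5/6}$ therefore requires the variance to be known to relative accuracy $O(N^{-1/3})$. The proof also shows that $\hat\theta-\theta$ has order $N^{-1/2}$ at $\mu=0$. Any valid interval of smaller order there must be allowed to exclude the empirical density.

\section{Conclusion}\label{s5}
In a Gaussian network with known variance, spectral selection creates a bias of up to order $\sqrt N$ standard errors, and most of it can be removed using the same data. What remains is of order $N^{1/6}$ standard errors for smooth rules, and for hard bisection when the condition number is bounded. For bisection this remainder is unavoidable. Our proofs use orthogonal invariance and do not cover binary or sparse networks, where the optimal rate remains open.

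\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abbe, E., J. Fan, K. Wang and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics} 48.

Airoldi, E., D. Choi and P. Wolfe (2011). Confidence sets for network structure. arXiv:1105.6245.

Aizenman, M., J. Lebowitz and D. Ruelle (1987). Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Communications in Mathematical Physics} 112.

Ancell, E., D. Witten and D. Kessler (2025). Post-selection inference with a single realization of a network. arXiv:2508.11843.

Anderson, G., A. Guionnet and O. Zeitouni (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.

Auerbach, E., J. Auerbach and S. McKenzie (2026). Post-selection inference for network structure. arXiv:2607.00312.

Baik, J., G. Ben Arous and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability} 33.

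Bellec, P. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49.

Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. \emph{Annals of Statistics} 41.

Bloemendal, A. and B. Vir\'ag (2013). Limits of spiked random matrices I. \emph{Probability Theory and Related Fields} 156.

Bordenave, C., G. Lugosi and N. Zhivotovskiy (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. \emph{Probability Theory and Related Fields} 177.

Bun, J., R. Allez, J.-P. Bouchaud and M. Potters (2016). Rotational invariant estimator for general noisy matrices. \emph{IEEE Transactions on Information Theory} 62.

Choi, Y., J. Taylor and R. Tibshirani (2017). Selecting the number of principal components: estimation of the true rank of a noisy matrix. \emph{Annals of Statistics} 45.

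Forrester, P. and E. Rains (2001). Interrelationships between orthogonal, unitary and symplectic matrix ensembles. In \emph{Random Matrix Models and Their Applications}, MSRI Publications 40.

Gao, L., J. Bien and D. Witten (2024). Selective inference for hierarchical clustering. \emph{Journal of the American Statistical Association} 119.

G\"otze, F. and A. Tikhomirov (2005). The rate of convergence for spectra of GUE and LUE matrix ensembles. \emph{Central European Journal of Mathematics} 3.

Liu, S., J. Markovic-Voronov and J. Taylor (2022). Black-box selective inference via bootstrapping. arXiv:2203.14504.

Newman, M. (2006). Modularity and community structure in networks. \emph{Proceedings of the National Academy of Sciences} 103.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9.
\par}

\appendix
\section{Proof of claims}
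\subsection{Terminology and notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\Tr$ is the trace of a matrix, and $\tr$ is the trace of a linear map acting on symmetric operators. Orthogonal complements are taken inside $\mathcal V$. Constants and the symbols $O$, $o$ and $O_p$ are uniform in $\mu$. We use the standard bounds $\E\lambda_1(W)\le2\sqrt n$, $\E\|W\|\le C\sqrt N$ and
\begin{equation}\label{norm}
\Pp(\|W\|>3\sqrt N)\le2e^{-N/4}.
\end{equation}

\subsection{Lemmas}
\subsubsection{Lemmas about eigenvalues}
The first lemma collects known results.

\begin{lemma}\label{known}
\begin{enumerate}
\item[(a)] For each fixed $k$, the vector $(n^{1/6}(\lambda_j(W)-2\sqrt n))_{j\le k}$ converges in law to a limit whose coordinates are almost surely distinct. The same holds for $W+(\sqrt n+\omega n^{1/6})uu^T$, for a unit vector $u$ and a fixed $\omega\ge0$. The first coordinate of the latter limit tends to $+\infty$ in probability as $\omega\to\infty$.
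\item[(b)] For all $z\ge0$, $\E\,\#\{j:\lambda_j(W)\ge2\sqrt n-zn^{-1/6}\}\le C(1+z^{3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is due to Bloemendal and Vir\'ag (2013). The limits are the negatives of the lowest eigenvalues of the stochastic Airy operator. In the spiked case its quadratic form has the boundary term $-\omega f(0)^2$, so a fixed test function with $f(0)\ne0$ gives the last assertion.

For the unitary ensemble, the expected spectral distribution function is within $C/n$ of the semicircle law (G\"otze and Tikhomirov 2005), which gives (b) for that ensemble. Its eigenvalues have the law of every second point in the union of independent GOE spectra of sizes $n$ and $n+1$ (Forrester and Rains 2001). The GOE count is therefore at most one more than twice the unitary count.
\end{proof}

\begin{lemma}\label{gaps}
For every $M$, the variables $S_k$ and $\Tr R$ are stochastically no larger than they are when $M=0$. Consequently $S_k=O_p(N^{1/3})$ for fixed $k$, and $\E\Tr R\le\sqrt N$.
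\end{lemma}

\begin{proof}
Suppose first that $M$ has simple spectrum. The eigenvalues of $M+W$ have the law at time one of the noncolliding strong solution of
\[
d\lambda_i=\sqrt2\,dB_i+\sum_{j\ne i}\frac{dt}{\lambda_i-\lambda_j},
\]
started at the spectrum of $M$ (Anderson, Guionnet and Zeitouni 2010, Section 4.3). The gap $d_i=\lambda_i-\lambda_{i+1}$ has drift
\[
\frac2{d_i}-\sum_{j\ne i,i+1}\frac{d_i}{(\lambda_i-\lambda_j)(\lambda_{i+1}-\lambda_j)},
\]
which is nondecreasing in each of the other gaps.

Run a second solution from the spectrum of $\varepsilon M$, where $0<\varepsilon<1$, with the same Brownian motions. The differences $h_i$ between corresponding gaps are continuously differentiable and initially positive. While they are all nonnegative, monotonicity and local Lipschitz continuity of the drift give $h_i'\ge-C'h_i$, for a finite random $C'$ on $[0,1]$. So no $h_i$ reaches zero. Both $S_k$ and $\Tr R$ are nonincreasing in every gap. Letting $\varepsilon\to0$ proves the comparison, and approximation extends it to every $M$.

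Now let $M=0$ and $z_j=n^{1/6}(2\sqrt n-\lambda_j)$. By Lemma~\ref{known}(b),
\[
\E\sum_l(1+|z_l|)^{-2}\le C\int_0^\infty(1+z^{3/2})(1+z)^{-3}\,dz<\infty.
\]
By Lemma~\ref{known}(a), applied to the first $k+1$ eigenvalues,
\[
\max_{j\le k,\ l\ne j}\frac{1+|z_l|}{|z_j-z_l|}=O_p(1).
\]
Hence $n^{-1/3}S_k=O_p(1)$.

Finally, the joint eigenvalue density is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\exp(-\sum_i\lambda_i^2/4)$. Integrating its $\lambda_1$-derivative over $\lambda_1>\lambda_2$ gives $\E\Tr R=\E\lambda_1/2\le\sqrt N$.
\end{proof}

\subsubsection{The Stein identity}

\begin{lemma}\label{stein}
If $F$ is a Lipschitz map from symmetric operators on $\mathcal V$ to themselves, then
\[
\E\big(\Tr(WF(A))-2\dv F(A)\big)^2=2\,\E\|F\|_F^2+4\,\E\tr\big((\nabla F)^2\big).
\]
Also $\tr((\nabla F)^2)\le\frac12\E_H\|\partial_HF\|_F^2$, where $\E_H$ averages over an independent GOE matrix $H$.
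\end{lemma}

\begin{proof}
The matrix $W$ is standard Gaussian for the inner product $\frac12\Tr(XX')$. The identity is the second-order Stein formula (Stein 1981; Bellec and Zhang 2021) in that space. The inequality bounds the trace of a square by the squared Hilbert--Schmidt norm.
\end{proof}

Wherever $S_k<\infty$, first-order perturbation theory gives
\begin{equation}\label{der}
\partial_Hv_j=R^{(j)}Hv_j,\qquad
\partial_HS_k=2\sum_{j\le k}\Tr\Big[\big((R^{(j)})^3-\Tr\big((R^{(j)})^3\big)v_jv_j^T\big)H\Big].
\end{equation}
In particular, $\sum_{j\le k}\E_H|\partial_Hv_j|^2=S_k$ and $|\partial_HS_k|\le4S_k^{3/2}\|H\|_F$.

\subsubsection{Lemmas about agents near the dividing line}
In this subsection $C_0\ge1$ is fixed, constants may depend on $C_0$, and $N$ is large. The numbers $s$ and $\tau$ are deterministic and satisfy
\begin{equation}\label{scales}
0<s\le C_0N^{1/6},\qquad \tfrac38N^{-1/3}\le\tau\Lambda\le6N^{-1/3}.
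\end{equation}
Let $\phi(z)=\max\{-1,\min\{z,1\}\}$, applied to vectors entrywise, and define
\[
\mathcal I=\{i:|v(i)|<\tau\},\qquad
y=P\phi(v/\tau),\qquad
\mathcal E=\{S\le2s^2,\ \|A\|\le\Lambda\}.
\]

\begin{lemma}\label{rot}
\begin{enumerate}
\item[(a)] $\E[\one_{\mathcal E}|\mathcal I|]\le CN^{2/3}$.
\item[(b)] $\E[\one_{\mathcal E}\sum_{i\in\mathcal I}|(Wy)_i|]\le CN^{7/6}$.
\item[(c)] $\E[\one_{\mathcal E}\sum_{i,j\in\mathcal I,\,i\ne j}R_{ij}^2]\le C\tau^2\Lambda^2s^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We move one entry of $v$ by a rotation that leaves the eigenvalues fixed. All three quantities are unchanged by $v\mapsto-v$, so give $v$ a uniformly random sign.

\textbf{Step 1: a comparison principle.} Fix $i$ and put $a=Pe_i/|Pe_i|$. Write $v=v^0\cos\vartheta+a\sin\vartheta$, where $v^0\perp a$ is a unit vector and $|\vartheta|<\pi/2$. Let
\[
J=a(v^0)^T-v^0a^T,\qquad A^0=e^{-\vartheta J}Ae^{\vartheta J},\qquad
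A(\vartheta')=e^{\vartheta'J}A^0e^{-\vartheta'J}.
\]
The event $\mathcal E$ is determined by $A^0$. When $M=0$, orthogonal invariance makes $\vartheta$ independent of $(A^0,v^0)$, with density proportional to $\cos^{n-2}\vartheta$. For general $M$, the conditional log density of $\vartheta$ is therefore
\[
f(\vartheta)=\text{constant}+(n-2)\log\cos\vartheta+\tfrac12\Tr(MA(\vartheta)).
\]
The second derivative of $A(\vartheta)$ is $[J,[J,A(\vartheta)]]$, whose nuclear norm is at most $8\|A\|$. On $\mathcal E$ we thus have $f''\ge-2N-4\Lambda^2\ge-5\Lambda^2$ for $|\vartheta|\le1/\Lambda$. For $|\vartheta|,|h|\le1/(2\Lambda)$ this implies
\[
e^{f(\vartheta+h)}+e^{f(\vartheta-h)}\ge2e^{f(\vartheta)-5/8}\ge e^{f(\vartheta)}.
\]
Integrate over $h\in[0,1/(2\Lambda)]$. The conditional density on $|\vartheta|\le1/(2\Lambda)$ is at most $2\Lambda$ times the conditional probability that $|\vartheta|\le1/\Lambda$.

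Call $A(\vartheta)$ and $A(\vartheta')$ \emph{$i$-neighbors} if $|\vartheta|,|\vartheta'|\le1/\Lambda$. Let $u\le2\tau$. Suppose $U,U'\ge0$ and that, on $\mathcal E$, the value of $U$ at any point with $|v(i)|\le u$ is at most the value of $U'$ at each of its $i$-neighbors. Since $|v(i)|\le u$ implies $|\vartheta|\le2u$, conditioning on $(A^0,v^0)$ gives
\begin{equation}\label{cmp}
\E\big[\one_{\mathcal E}\one\{|v(i)|\le u\}U\big]\le8u\Lambda\,\E[\one_{\mathcal E}U'].
\end{equation}
Taking $U=U'=1$ and summing over $i$ proves (a).

\textbf{Step 2: changes between neighbors.} Mark quantities at an $i$-neighbor by a prime. On $\mathcal E$ we have $\|W'-W\|\le4$ and $|v'(i)|\le1/\Lambda$. For $j\ne i$, the bound $|a^Te_j|\le2/N$ gives
\begin{equation}\label{vj}
v'(j)=\big(1+O(\Lambda^{-2})\big)v(j)+O\big((N\Lambda)^{-1}\big).
\end{equation}
The last term is $O(N^{-2/3}\tau)$. So each entry of $\phi(v/\tau)$ other than the $i$th changes by $O(N^{-2/3})$, and $|y'-y|\le C$. Consequently
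\[
|(Wy)_i|\le|(W'y')_i|+4\sqrt N+C\|W'\|.
\]
Use this in \eqref{cmp}, sum over $i$, and note that $\sum_i|(Wy)_i|\le N\|W\|$. The result is at most $C\tau\Lambda N^{3/2}$, which proves (b).

\textbf{Step 3: pairs.} We have $R=e^{\vartheta J}R^0e^{-\vartheta J}$, where $R^0$ is computed from $A^0$ and $R^0v^0=0$. Up to a multiple of $v^0$,
\[
e^{-\vartheta J}b=b+\big[(\cos\vartheta-1)\,b^Ta-\sin\vartheta\;b^Tv^0\big]a.
\]
The bracket is $O(\Lambda^{-2})$ for $b=Pe_i$. The same holds for $b=Pe_j$ when $|v(j)|\le1/\Lambda$. In that case $|R'_{ij}-R_{ij}|\le Cs/N$ on $\mathcal E$.

Put $U_{ij}=R_{ij}^2+s^2/N^2$. Apply \eqref{cmp} first at $i$, using \eqref{vj}, and then at $j$:
\begin{align*}
\E\big[\one_{\mathcal E}\one\{i,j\in\mathcal I\}R_{ij}^2\big]
&\le C\tau\Lambda\,\E\big[\one_{\mathcal E}\one\{|v(i)|\le1/\Lambda,\ |v(j)|\le2\tau\}U_{ij}\big]\\
&\le C(\tau\Lambda)^2\,\E[\one_{\mathcal E}U_{ij}].
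\end{align*}
Since $\sum_{i,j}U_{ij}\le3s^2$ on $\mathcal E$, part (c) follows.
\end{proof}

The diagonal terms need a different argument, because some $R_{ii}$ may be large. We show that such an agent is correspondingly unlikely to lie near the dividing line. The proof uses the familiar device of deleting one agent.

\begin{lemma}\label{diag}
$\E[\one_{\mathcal E}\sum_{i\in\mathcal I}R_{ii}^2]\le C\tau\big(\E[\one\{S\le9s^2\}\Tr R]+s^3\big)$.
\end{lemma}

\begin{proof}
Fix $i$ and let $a=Pe_i/|Pe_i|$. Let $(\beta,w)$ be the leading eigenpair of the compression of $A$ to $a^\perp$, and let $B$ be the compression of $A$ to $w^\perp$. Then $Aw=\beta w+\xi a$, where $\xi=a^TAw$. Given $(\beta,w,B)$, the variable $\xi$ is normal with variance one.

Write $G_t=(\beta+t-B)^{-1}$ on $w^\perp$, extended by zero, and $\rho_t=a^TG_ta$. The event
\[
\mathcal T=\{\beta>\lambda_1(B),\ \Tr G_0^2\le9s^2,\ \rho_0\ge1/(2\Lambda)\}
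\]
does not depend on $\xi$. From now on $t=\lambda_1-\beta\ge0$.

\textbf{Step 1: identities on $\mathcal T$.} The eigenvalue equation gives
\[
v=c(w+\xi G_ta),\qquad t=\xi^2\rho_t,\qquad c^{-2}=1+\xi^2|G_ta|^2\le1+t\|G_t\|.
\]
With $Q=I-vv^T$ we have $R=QG_tQ$. Indeed, for $b\perp v$ the vector $(\lambda_1-A)G_tb-b$ is a multiple of $w$ and is orthogonal to $v$, so it is zero. It follows that $S\le9s^2$ on $\mathcal T$, and that
\[
a^TRa=\big|(I-c^2tG_t)G_t^{1/2}a\big|^2.
\]
If also $t\le1/(6s)$, then $t\|G_0\|\le1/2$, so $\frac23\rho_0\le\rho_t\le\rho_0$. Hence
\begin{equation}\label{cav}
\rho_0/6\le a^TRa\le\rho_0,\qquad |a^Tv|=|c\xi|\rho_t\ge|\xi|\rho_0/2.
\end{equation}

\textbf{Step 2: the event $\mathcal E\cap\{i\in\mathcal I\}$.} On this event $|a^Tv|\le2\tau$. Using $v-(a^Tv)a$ as a test vector for $\beta$ gives
\[
t\le\frac{2\Lambda(a^Tv)^2}{1-(a^Tv)^2}\le C\Lambda\tau^2=o(1/s).
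\]
Ky Fan's inequality gives $\beta+\lambda_1(B)\le\lambda_1+\lambda_2$, that is, $\lambda_1(B)\le\lambda_2+t$. Since $\lambda_1-\lambda_2\ge1/(\sqrt2s)$, we get $\beta>\lambda_1(B)$ and $\|G_t\|^2\le(2+o(1))s^2$. Interlacing gives $\Tr G_t^2\le\|G_t\|^2+S$, and so $\Tr G_0^2\le(4+o(1))s^2$. Also $\rho_0\ge1/(2\|A\|)$.

Thus $\mathcal T$ holds and \eqref{cav} applies. In particular $R_{ii}\le\rho_0$ and $|\xi|\le4\tau/\rho_0$.

\textbf{Step 3: averaging over $\xi$.} Put $\xi_*=\min\{1,1/(6s\rho_0)\}$. On $\mathcal T$ we have $4\tau/\rho_0\le\xi_*$ by \eqref{scales}. If $\xi$ has conditional mean $m$, the conditional density of $|\xi|$ is proportional to $\cosh(mz)e^{-z^2/2}$. Since $\cosh(mz)$ is nondecreasing for $z\ge0$, conditionally on $(\beta,w,B)$,
\[
\Pp(|\xi|\le u)\le\sqrt e\,\frac{u}{\xi_*}\,\Pp(|\xi|\le\xi_*)\qquad\text{for }u\le\xi_*.
\]
On $\mathcal T\cap\{|\xi|\le\xi_*\}$ we have $t\le\xi^2\rho_0\le1/(6s)$, so \eqref{cav} gives $\rho_0\le12R_{ii}$. Therefore
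\begin{align*}
\E\big[\one_{\mathcal E}\one\{i\in\mathcal I\}R_{ii}^2\big]
&\le\E\big[\one_{\mathcal T}\one\{|\xi|\le4\tau/\rho_0\}\rho_0^2\big]\\
&\le C\tau\,\E\big[\one_{\mathcal T}\one\{|\xi|\le\xi_*\}\rho_0(1+6s\rho_0)\big]\\
&\le C\tau\,\E\big[\one\{S\le9s^2\}(R_{ii}+sR_{ii}^2)\big].
\end{align*}
Sum over $i$ and use $\sum_iR_{ii}^2\le S$.
\end{proof}

\subsection{Propositions}

\begin{proof}[Proof of Proposition~\ref{p1}]
Part (ii) is Lemma~\ref{gaps}. For (i), let $f=(1+S_k)^{-1/2}$ and $F=f\Phi$, with $F=0$ where $S_k=\infty$. By \eqref{der}, $\partial_Hf=\Tr(XH)$ for a symmetric $X$ with $\|X\|_F\le2$. Also $\|\Phi\|_F\le N$ and
\[
\|\partial_H\Phi\|_F\le2NL\Big(\sum_{j\le k}|\partial_Hv_j|^2\Big)^{1/2}.
\]
Hence $(\E_H\|\partial_HF\|_F^2)^{1/2}\le N(2L+2\sqrt2)$. The map $F$ is continuous and has a bounded derivative off a closed set on which it vanishes, so it is Lipschitz.

By Lemma~\ref{stein}, the $L^2$ norm of $\Tr(WF)-2\dv F$ is at most $\sqrt2N(1+2L+2\sqrt2)$. This variable equals
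\[
f\,(g_1^TWg_2-2\dv\Phi)-2\Tr(X\Phi),
\]
and $|2\Tr(X\Phi)|\le4N$. Combining these bounds with \eqref{dec},
\[
\big\|f\big(m_1m_2(\hat\theta-\theta)-\sqrt2\,\sigma\dv\Phi\big)\big\|_{L^2}
\le\sigma N(2+4\sqrt2+2L)\le\sigma N(8+2L).
\]
Chebyshev's inequality gives the coverage claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
\textbf{Step 1: scales.} On $\{\|W\|\le3\sqrt N\}$, Weyl's inequality gives
\[
\|A\|\le\Lambda,\qquad
\Lambda/6\le\sqrt N+\|A\|\le4\Lambda/3,\qquad
\Delta/7\le\sqrt N+\lambda_1-\lambda_2\le7\Delta.
\]
So $\kappa/42\le\hat\kappa\le10\kappa$, which with \eqref{norm} proves the last assertion. On the same event $\hat\tau$ takes one of at most five deterministic values, each satisfying \eqref{scales}.

Set $s=C_0N^{2/3}/\Delta$. We claim that $C_0$ can be chosen, depending only on $\alpha$, so that for large $N$
\begin{equation}\label{sb}
\Pp(S\ge s^2)\le\alpha/2,\qquad \E[\one\{S\le9s^2\}\Tr R]\le CN/\Delta.
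\end{equation}
If $\Delta\le13\sqrt N$, this follows from Lemma~\ref{gaps}. Otherwise $\|R\|\le3/\Delta$ on $\{\|W\|\le3\sqrt N\}$, so that $S\le9N/\Delta^2$ and $\Tr R\le3N/\Delta$. Off that event, use \eqref{norm} and $\Tr R\le\sqrt{NS}$.

By \eqref{dec} and a union bound, it now suffices to fix a deterministic $\tau$ satisfying \eqref{scales} and show that
\begin{equation}\label{goal}
x^TWx-2\|v\|_1\Tr(DR)=O_p(\kappa N^{7/6})
\quad\text{on }\mathcal E_0=\{S<s^2,\ \|W\|\le3\sqrt N\},
\end{equation}
where $D$ is diagonal with $D_{ii}=\one\{i\in\mathcal I\}/\tau$.

\textbf{Step 2: the main variance term.} Let
\[
T=\|D^{1/2}RD^{1/2}\|_F^2=\tau^{-2}\sum_{i,j\in\mathcal I}R_{ij}^2,\qquad V=NT+N^2s^2.
\]
Lemmas~\ref{rot}(c) and~\ref{diag}, together with \eqref{sb}, give
\[
\E[\one_{\mathcal E}T]\le C\Lambda^2s^2+C\tau^{-1}(N/\Delta+s^3)\le C\kappa^2N^{4/3}.
\]
On $\{S\le2s^2\}\setminus\mathcal E$ we have $T\le2s^2/\tau^2\le CN^{2/3}\Lambda^2s^2$, and this event has probability at most $2e^{-N/4}$. Therefore
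\begin{equation}\label{V}
\E[\one\{S\le2s^2\}V]\le C\kappa^2N^{7/3}.
\end{equation}

\textbf{Step 3: the Stein identity.} Let $\Psi=yy^T$, which does not depend on the sign of $v$, and let $c=v^Ty\in[0,\sqrt N]$. Almost everywhere $\partial_Hy=PDRHv$. So $\nabla\Psi$ is the map $H\mapsto Hv$ followed by $z\mapsto(PDRz)y^T+y(PDRz)^T$. Composing these two maps in the opposite order gives the matrix $(cI+yv^T)PDR$. By cyclicity of the trace,
\begin{align*}
\dv\Psi&=c\Tr(DR)+v^TDRy,\\
\tr\big((\nabla\Psi)^2\big)&=c^2T+2c\,v^TDRDRy+(v^TDRy)^2.
\end{align*}

Let $\chi=\min\{1,(2-S/s^2)_+\}$. The map $F=\chi\Psi$ is Lipschitz. By \eqref{der}, $\partial_H\chi=\Tr(XH)$, where $X$ is $R^3-\Tr(R^3)vv^T$ times a scalar of absolute value at most $2/s^2$. The product rule gives
\[
\tr\big((\nabla F)^2\big)=\chi^2\tr\big((\nabla\Psi)^2\big)+4\chi c\,y^TXDRy+(y^TXy)^2.
\]
This vanishes unless $S\le2s^2$. On that event, use $\|D^{1/2}R^{1/2}\|^2\le\sqrt T$, $\|R\|\le\sqrt2s$ and $N^{3/2}s\sqrt T\le V$ to obtain
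\begin{gather*}
|D^{1/2}v|^2\le N\tau\le\sqrt N,\qquad
|D^{1/2}Ry|^2\le CNs\sqrt T\le CV/\sqrt N,\\
|D^{1/2}Xy|^2\le C(Ns\sqrt T+N^{3/2}s^2)\le CV/\sqrt N,\qquad
(y^TXy)^2\le CN^2s^2.
\end{gather*}
By the Cauchy--Schwarz inequality, every term of $\tr((\nabla F)^2)$ is at most $CV$ in absolute value. In particular $(v^TDRy)^2\le CV$. Since $F=\Psi$ on the open set $\{S<s^2\}$, Lemma~\ref{stein} and \eqref{V} yield
\[
y^TWy-2c\Tr(DR)=O_p(\kappa N^{7/6})\quad\text{on }\mathcal E_0.
\]

\textbf{Step 4: returning to the signs.} The vector $d=x-\phi(v/\tau)$ satisfies $|d_i|\le\one\{i\in\mathcal I\}$. By Lemma~\ref{rot}(a) and (b), on $\mathcal E_0$,
\[
|x^TWx-y^TWy|=|2d^TWy+d^TWd|
\le2\sum_{i\in\mathcal I}|(Wy)_i|+\|W\|\,|\mathcal I|=O_p(N^{7/6}).
\]
Finally, $0\le\|v\|_1-c\le\tau|\mathcal I|$ and $\Tr(DR)\le\sqrt{|\mathcal I|T}$. On $\mathcal E_0$ their product is $O_p(\kappa N^{5/6})$. This proves \eqref{goal}.
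\end{proof}

\begin{proof}[Proof of Proposition~\ref{p3}]
Draw $u$ uniformly from the unit sphere of $\mathcal V$. Set $\mu=\sigma\ell uu^T/\sqrt2$ with $\ell=\sqrt n+\omega n^{1/6}$, for a constant $\omega\ge1$ chosen below. Then $M=\ell uu^T$, and $\|\mu\|\le\sigma\sqrt N$ for large $N$. It suffices to bound the probability in the statement after averaging over $u$. Write $u_j=u^Tv_j$.

\textbf{Step 1: reduction to $u_1^2$.} The target is
\[
\theta=\frac{\eta\,\sigma\ell\,(u^Tx)^2}{4\sqrt2\,m_1m_2}.
\]
The joint law of $(u,A)$ is orthogonally invariant, so $v$ is uniform up to sign. Representing $v$ as a normalized centered Gaussian vector shows that $v^Tx\ge c_1\sqrt N$ with probability tending to one, for both bisections and some $c_1>0$.

Given $v$ and $u_1$, the vector $u-u_1v$ has a uniform direction in $v^\perp$. Hence $u^Tx=u_1v^Tx+O_p(1)$, and
\[
(u^Tx)^2/(v^Tx)^2=u_1^2+O_p(N^{-1/2}).
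\]
Define the estimator $q=4\sqrt2\,\eta\,m_1m_2\check\theta/(\sigma\ell(v^Tx)^2)$. Outside an event of vanishing probability, $|\check\theta-\theta|\le c\sigma N^{-5/6}$ implies $|q-u_1^2|\le Cc\,n^{-1/3}$.

\textbf{Step 2: overlap and gap.} Let $\lambda^\circ$ be the largest eigenvalue of $W+\sqrt n\,uu^T$. Using $v$ as a test vector gives $\lambda^\circ\ge\lambda_1-\omega n^{1/6}u_1^2$. By Lemma~\ref{known}(a), for large $\omega$ the event $\lambda_1-\lambda^\circ\ge n^{-1/6}$ has probability close to one. The same lemma shows that $n^{1/6}(\lambda_1-\lambda_2)$ is tight for fixed $\omega$. We can therefore fix $\omega$ and $C_1$ so that, for large $N$,
\begin{equation}\label{edge}
r^2:=u_1^2+u_2^2\ge n^{-1/3}/\omega,\qquad \ell(\lambda_1-\lambda_2)\le C_1n^{1/3}
\end{equation}
holds with probability at least $1-\varepsilon/3$.

\textbf{Step 3: the posterior.} Given $Y$, the vector $u$ has density proportional to $\exp(\ell u^TAu/2)$ on the sphere. Condition also on $u_3,\dots,u_n$. This determines $q$, $r$ and the event \eqref{edge}.

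Write $(u_1,u_2)=r(\cos\psi,\sin\psi)$. The conditional density of $\psi$ is proportional to $\exp(-h\sin^2\psi)$, where $h=\ell(\lambda_1-\lambda_2)r^2/2$. It is therefore at most $C\sqrt{1+h}$. The set of $\psi$ for which $r^2\cos^2\psi$ lies in a given interval of length $z$ has Lebesgue measure at most $C\sqrt z/r$. On \eqref{edge}, the conditional probability that $u_1^2$ lies in such an interval is thus at most
\[
C\sqrt{z\big(r^{-2}+\ell(\lambda_1-\lambda_2)\big)}\le C\sqrt{z\,n^{1/3}(\omega+C_1)}.
\]
Take the interval around $q$ from Step 1, and choose $c$ so that this bound is at most $\varepsilon/3$. The total probability is then at most $2\varepsilon/3+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p4}]
First let $\mu=0$ and $\sigma=1$, so that $\theta=0$. Write $Px=\|v\|_1v+z$ with $z\perp v$. Given $v$ and the eigenvalues, the other eigenvectors form a uniformly random basis of $v^\perp$. So $z^TWz$ has conditional mean $|z|^2(\Tr W-\lambda_1)/(n-1)$ and conditional variance at most $CN\|W\|^2$. It is therefore $O_p(N)$.

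Since $\lambda_1/\sqrt N\to2$ and $\|v\|_1^2/N\to2/\pi$ in probability, we get $x^TWx=(4/\pi+o_p(1))N^{3/2}$. This value goes back to Aizenman, Lebowitz and Ruelle (1987). By \eqref{dec},
\begin{equation}\label{null}
g_+^TYg_+=\Big(\frac1{\sqrt2\,\pi}+o_p(1)\Big)N^{3/2}.
\end{equation}
Dividing by $\iota^Tg_+=(1/2+o_p(1))N$ gives the $t$-statistic quoted in the introduction.

Next let $\sigma^2=1-\delta$, and draw the entries of $\mu$ independently from $\mathcal N(0,\delta)$. Then $\|\mu\|\le3\sqrt N$ with probability tending to one. The marginal law of $Y$ is the same as before, so \eqref{null} still holds. Moreover $\mu-\delta Y$ is independent of $Y$ and has independent centered entries of variance at most one. Hence
\[
g_+^T\mu g_+=\delta\,g_+^TYg_++O_p(N).
\]
Because $1/(\sqrt2\pi)>0.2$ and $\iota^Tg_+\le N$, we have $\theta\ge0.2\,\delta N^{-1/2}$ with probability tending to one.

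The event $\{\check\theta\ge0.1\,\delta N^{-1/2}\}$ has the same probability in the two experiments. If that probability is at least $1/2$, the first model proves the claim. Otherwise some $\mu$ with $\|\mu\|\le3\sqrt N$ in the second experiment does.
\end{proof}

\end{document}
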